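# Causal Discovery with Heterogeneous Data in Unknown Units: Confounders Act as Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what varying causal effects reveal about a causal graph when every variable may be rescaled arbitrarily in every environment, as happens under batch effects or within-batch standardization. Rescaling destroys the constant noise variances on which the identifiability theory of Zhou, He and Ni rests. We show that unmeasured confounding can take their place. For acyclic linear Gaussian models with invariant noise correlations, we determine the equivalence class for every graph and every noise covariance. After discarding correlations that can be absorbed into the effects, it is exactly the class obtained by intervening separately on each confounded variable. With $p$ variables, $p$ generic environments identify this class, and $p-1$ need not. For sparse cyclic graphs, generic confounding identifies the graph up to the reversal of disjoint cycles.

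## 1 INTRODUCTION

Heterogeneity can reveal causal directions that a single Gaussian distribution hides. In the CHOD model of Zhou et al. (2022), direct effects depend on a covariate while the noise covariance does not. A variable without causes therefore has constant variance, and their identification arguments build on this fact. Comparing variances across environments, however, requires common units. Gene expression data often lack them, and standard batch corrections rescale each gene within each batch (Johnson et al., 2007). What does heterogeneity still identify when only the correlation matrix of each environment can be trusted?

**Related work.** A causally sufficient Gaussian model determines its directed acyclic graph (DAG) up to Markov equivalence (Verma and Pearl, 1990). Experiments refine this class (Hauser and Bühlmann, 2012), and so do equal noise variances (Peters and Bühlmann, 2014). The result closest in form to ours is due to Wu and Drton (2023). They show, for independent noises, that a node sharing its noise variance with another node has an identifiable parent set. The sensitivity of variance-based discovery to standardization has been studied by Reisach et al. (2021) and Ormaniec et al. (2024).

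For heterogeneous data, Ghassami et al. (2018) exploit independently changing mechanisms in causally sufficient systems. Rothenhäusler et al. (2015) and Xu et al. (2026) allow confounders but hold the effects fixed. Zou et al. (2026) use changes in noise variances under confounding. Zhou et al. (2022) let the effects vary and hold the whole noise covariance fixed. They treat confounded pairs, confounded DAGs, and unconfounded graphs with disjoint cycles; see also the review by Ni (2026). With a single confounded distribution, Frot et al. (2019) recover the Markov equivalence class under low-rank conditions, and Asiaee et al. (2026) study sparsest mixed graphs. To our knowledge, varying effects have not been analyzed under both arbitrary rescaling and confounding.

In this paper, we show that confounding is what orients edges in this setting. We obtain (i) a complete description of equivalent acyclic models, with no genericity assumption on the confounding, (ii) the exact worst-case number of environments needed to find the equivalence class, and (iii) identification up to cycle reversal for sparse graphs with overlapping cycles and generic confounding. One consequence is that a single hidden cause of all the variables makes the entire DAG identifiable, provided at most one node is adjacent to all the others.

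## 2 PRELIMINARIES OF CAUSAL DISCOVERY

Let $G=(V,E)$ be a directed graph without self-loops on $V=\{1,\dots,p\}$, $p\ge2$. Write $pa(j)$ for the parents of $j$ and $fa(j)=pa(j)\cup\{j\}$ for its family. Primes refer to a second graph $G'$.

A *v-structure* is a configuration $a\to j\leftarrow b$ with $a$ and $b$ non-adjacent. Two DAGs are *Markov equivalent* if they have the same skeleton and v-structures. For $J\subset V$, we call them *$J$-equivalent* if, in addition, $pa(j)=pa'(j)$ for every $j\in J$.

In a causally sufficient system, $J$-equivalence is the ambiguity left by observational data together with a separate perfect intervention on each node of $J$ (Hauser and Bühlmann, 2012). The edges common to the class are found by orienting the v-structures and the edges at $J$, and then applying the rules of Meek (1995).

## 3 METHOD

### 3.1 Proposed Model

We observe a covariate $Z$ and a vector $Y\in\mathbb R^p$ with

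$$Y=D(Z)X,\qquad X=B(Z)X+\varepsilon,\qquad \varepsilon\sim N(0,S).\tag{1}$$

The noise is independent of $Z$. Its covariance $S$ is an unknown positive definite matrix whose off-diagonal entries represent confounding. The effect $b_{j\ell}(z)$ vanishes unless $\ell\to j$ in $G$, and $I-B(z)$ is invertible. The matrix $D(z)$ is diagonal with arbitrary unknown positive entries $d_j(z)$. Taking $D=I$ gives CHOD.

Model (1) covers CHOD data that have been standardized within each environment. It can also be written $Y=DBD^{-1}Y+D\varepsilon$. In this form, effects and noise variances both vary freely and only the noise correlations are invariant, as in Bollerslev (1990).

Let $\mathcal A(G)$ be the set of invertible matrices $A$ with positive diagonal and $a_{j\ell}=0$ for $\ell\notin fa(j)$. Since $(I-B)D^{-1}$ ranges over this set, the possible values of $\Sigma(z)=\operatorname{Var}(Y\mid Z=z)$ form

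$$\mathcal M(G,S)=\{A^{-1}SA^{-T}:A\in\mathcal A(G)\}.$$

A pair $(G',S')$ *fits* if $\Sigma(z)\in\mathcal M(G',S')$ for every $z$, and a graph fits if it does so with some $S'$. A complete DAG always fits. We therefore look for the fitting graphs with the fewest directed edges, following Raskutti and Uhler (2018). No restriction or penalty is placed on $S'$.

### 3.2 Causal Structure Identifiability

We begin with a toy example. Let $1\to2$ be the only edge among three nodes, with a non-constant effect $b(z)$. Let the noises have unit variances, and let $s_{13}=\rho$ be their only possible correlation. Then

$$\operatorname{Corr}(Y_1,Y_3\mid z)=\rho,\qquad \operatorname{Corr}(Y_2,Y_3\mid z)=\frac{\rho\, b(z)}{\sqrt{1+b(z)^2}}.$$

If the edge were reversed, nodes 2 and 3 would both be parentless, and the second correlation would be constant. So the direction is identified when $\rho\ne0$. When $\rho=0$, both directions fit.

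Some noise correlations carry no such information. For a DAG, write

$$\ell\prec j\quad\text{if}\quad fa(\ell)\subset pa(j).$$

This is a strict partial order. If $\ell\prec j$, adding a multiple of equation $\ell$ to equation $j$ changes the noise correlations while leaving $Y$ unchanged and creating no edge. The following definition removes this freedom.

**Definition 1.** Let $\tilde\varepsilon_j$ be the residual of the regression of $\varepsilon_j$ on $\{\varepsilon_\ell:\ell\prec j\}$. The *reduced correlation matrix* $R$ of $(G,S)$ is the correlation matrix of $\tilde\varepsilon$. The set of *essentially confounded* nodes is

$$\mathcal C=\{j: r_{j\ell}\neq0\text{ for some }\ell\ne j\}.$$

**Theorem 1 (Equivalence of Causally Insufficient Acyclic Models).** *Let $G,G'$ be DAGs and let $S,S'$ be any positive definite matrices. Then $\mathcal M(G,S)=\mathcal M(G',S')$ if and only if the two pairs have the same reduced correlation matrix and $G,G'$ are $\mathcal C$-equivalent. Every DAG that is $\mathcal C$-equivalent to $G$ occurs in this way, with $S'=R$.*

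All proofs are in Section S1 of the Supplementary Materials. By Theorem 1, invariant confounding never obscures the Markov equivalence class, even if it removes every conditional independence. Each essentially confounded node then orients exactly the edges that an experiment on that node would orient. The set $\mathcal C$ need not be known beforehand, because $R$ is itself determined.

The main step of the proof sends one noise scale through zero to negative values. Analytic continuation then flips the sign of one noise in each of the two models. A reversed edge makes the models flip different noises, which is possible only if those two noises are uncorrelated with all the others.

The next result passes from models to data. "Almost all" refers to Lebesgue measure on the edge values.

**Theorem 2 (Identification from $p$ Environments).** *Let $G$ be a DAG, let $S$ be any positive definite matrix, and let $z_1,\dots,z_p$ be distinct covariate values. For almost all $(B(z_1),\dots,B(z_p))$ and all $D$, the following hold.*

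1. *Every acyclic pair that fits satisfies $\mathcal M(G,S)\subset\mathcal M(G',S')$, and its skeleton contains that of $G$.*
2. *The sparsest DAGs that fit are exactly those $\mathcal C$-equivalent to $G$.*

*If $G$ is complete and $Z$ takes only $p-1$ values, then for almost all effects a strictly sparser DAG fits.*

The covariate may be discrete or continuous, and competing effect functions are unrestricted. For splines whose basis spans at least $p$ dimensions on the range of $Z$, the theorem applies to almost all spline coefficients. Indeed, the values at $p$ suitable points are a surjective linear function of those coefficients.

**Corollary 1 (One Hidden Common Cause).** *Let $S=\Psi+\lambda\lambda^T$, where $\Psi$ is positive diagonal and every $\lambda_j\ne0$. Then $j\in\mathcal C$ if and only if some other node is incomparable with $j$ under $\prec$. In particular, if at most one node is adjacent to all the others, then $G$ is the unique sparsest DAG in Theorem 2.*

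We can also interpolate between model (1) and CHOD.

**Corollary 2 (Partially Known Units).** *In Theorem 2, require $d_k(z)$ to be constant for $k$ in a given set $W$, in both the true and the competing models. Then, for almost all effects, the sparsest DAGs that fit are exactly those $(\mathcal C\cup W)$-equivalent to $G$.*

Thus a constant noise variance at a node, essential confounding of that node, and an experiment on it give the same information about the graph. For $W=V$, every DAG is the unique sparsest acyclic CHOD explanation of generic data, whatever the confounding. Here genericity and sparsity replace the condition of Zhou et al. (2022, Theorem 2) that no parent is joined to its child by a bidirected path.

We now allow feedback. Let $\mathcal P(G)=\{(j,\ell):\ell\in fa(j)\}$. Call $G'$ a *cycle reversal* of $G$ if

$$\mathcal P(G')=\{(\sigma(j),\ell):(j,\ell)\in\mathcal P(G)\}$$

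for some permutation $\sigma$, possibly the identity. This forces $\sigma(j)\in fa(j)$, so the non-trivial cycles of $\sigma$ run backwards along disjoint directed cycles of $G$. The graph $G'$ describes the same equations, solved for different variables. This is the ambiguity that Lacerda et al. (2008) find for independent non-Gaussian noises.

**Theorem 3 (Causally Insufficient Cyclic Graphs).** *Let $G$ be a directed graph whose in-degrees and out-degrees are at most $(p-6)/4$, and let $q>p(p-1)/2$. For almost all $S$, almost all $(B(z_1),\dots,B(z_q))$, and all $D$, every directed graph that fits has at least $|E|$ edges. If it has exactly $|E|$ edges, it is a cycle reversal of $G$. Conversely, a cycle reversal fits whenever each effect on the reversed cycles is non-zero and keeps its sign as $z$ varies.*

The cycles of $G$ may overlap, and competitors may have any degrees and any noise covariance. If $G$ is acyclic, it is the unique sparsest graph even among cyclic competitors. The conclusion fails for diagonal $S$, already when $G$ has a single edge.

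### 3.3 Bayesian Structure Learning

The equivalence class can be learned without estimating the scales. Order the nodes, and let $U(z)$ be the inverse of the lower Cholesky factor of the correlation matrix at $z$. Under the conditions of Theorem 2, if the order is causal, then for $\ell<j$,

$$\ell\not\to j\iff u_{j\ell}(\cdot)\in\operatorname{span}\{u_{\ell\ell}(\cdot),\dots,u_{j-1,\ell}(\cdot)\}.$$

To see this, note from (S1) below that the right side says that the complete DAG with $\ell\to j$ removed fits. Given a causal order, each edge is therefore decided by a rank condition. When the order is unknown, one can place a prior on graphs, as Zhou et al. (2022) do.

**Proposition 1 (Posterior Consistency).** *Fix the law of $Z$. Consider a prior on a standard Borel space of parameters $(G,S,B,D)$ of model (1), with $G$ acyclic and $B$ continuous. Suppose that the edge values at $p$ fixed points of the support of $Z$ have a joint density given $(G,S)$. Then, for prior-almost every true parameter and i.i.d. observations of $(Y,Z)$, the posterior probability of the $\mathcal C$-equivalence class of the true graph tends to one almost surely.*

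## 4 EXAMPLES

Consider the chain $1\to2\to3$ together with an isolated node 4. Its Markov equivalence class consists of the chain, the fork $1\leftarrow2\to3$, and the reversed chain. The only comparable pair is $1\prec2$. Theorem 1 gives the following classes.

| Only non-zero noise covariance | $\mathcal C$ | Equivalent DAGs |
|---|---|---|
| none | $\emptyset$ | all three |
| $s_{12}$ | $\emptyset$ | all three |
| $s_{34}$ | $\{3,4\}$ | chain and fork |
| $s_{14}$ | $\{1,4\}$ | chain |
| $s_{23}$ | $\{2,3\}$ | chain |

The last row can be checked by hand. Take unit noise variances and $s_{23}=\rho\neq0$, and put $t=\operatorname{Corr}(Y_1,Y_2\mid z)$. Then

$$\operatorname{Corr}(Y_1,Y_3\mid Y_2,z)=\frac{-\rho t}{\sqrt{1-\rho^2(1-t^2)}}.$$

Under the fork, this partial correlation is constant for every $S'$. Under the reversed chain, it is a function of $\operatorname{Corr}(Y_2,Y_3\mid z)$ alone. The two marginal correlations vary freely over $\mathcal M(G,S)$, so neither alternative has the same model.

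## 5 DISCUSSION

In a causally sufficient acyclic system, arbitrary rescaling removes all the orientation information that varying effects provide. Invariant confounding restores it at exactly the essentially confounded nodes. A strong hidden factor may therefore be useful for discovery, and regressing it out can discard information about directions.

The results have limits. Our identification statements assume that all effects vary generically and that the noise correlations do not vary. The cyclic theorem needs a degree bound and generic confounding, so it is not a classification of all cyclic models. We have also not studied finite-sample behavior. The toy example suggests that orientation becomes harder as the essential correlations approach zero, and finding the rate is a natural next step.

# Supplementary Materials

## S1 PROOFS

Graphs are acyclic except in Section S1.6.

### S1.1 Cholesky Coordinates and Reduction

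Label the nodes in a causal order of $G$. Let $C$ be the lower Cholesky factor of $S$, and let $U(\Sigma)$ be the inverse of the lower Cholesky factor of $\Sigma$. The only lower triangular $A$ with positive diagonal and $A\Sigma A^T=S$ is $A=CU(\Sigma)$. Hence

$$\Sigma\in\mathcal M(G,S)\iff [CU(\Sigma)]_{j\ell}=0\ \text{ for all }\ell<j\text{ with }\ell\notin pa(j).\tag{S1}$$

The map $\Sigma\mapsto CU(\Sigma)$ is an analytic diffeomorphism from the positive definite cone onto the lower triangular matrices with positive diagonal. So $\mathcal M(G,S)$ is a closed connected submanifold of the cone, of dimension $p+|E|$. It is invariant under positive rescaling of the variables.

Call a correlation matrix *reduced for $G$* if its $(j,\ell)$ entry vanishes whenever $\ell\prec j$.

**Lemma 1.** *The matrix $R$ of Definition 1 is the unique matrix reduced for $G$ with $\mathcal M(G,R)=\mathcal M(G,S)$.*

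*Proof.* Consider the matrices $M$ with positive diagonal whose off-diagonal entries $m_{j\ell}$ vanish unless $\ell\prec j$. They form a group, because $\prec$ is a partial order, and they satisfy $M\mathcal A(G)=\mathcal A(G)$. The standardized residuals are $M\varepsilon$ for such an $M$. Thus $R=MSM^T$ and $\mathcal M(G,R)=\mathcal M(G,S)$. If $\ell\prec j$, then $\tilde\varepsilon_\ell$ lies in the span of $\{\varepsilon_k:k\prec j\}$, so $r_{j\ell}=0$.

Suppose $R'$ is also reduced and gives the same model. Let $C,C'$ be the Cholesky factors of $R,R'$, and put $M=C'C^{-1}$. Then $M\mathcal A(G)\subset\mathcal A(G)$ by (S1). The allowed entries of $A\in\mathcal A(G)$ vary independently, so $m_{j\ell}\ne0$ forces $fa(\ell)\subset fa(j)$. By acyclicity, this means $\ell=j$ or $\ell\prec j$, and $M$ belongs to the group.

Let $\eta$ have covariance $R$. Then $\eta'=M\eta$ has covariance $R'$. The sets $\{\eta_\ell:\ell\prec j\}$ and $\{\eta'_\ell:\ell\prec j\}$ span the same space. Both $\eta_j$ and $\eta'_j$ are orthogonal to this space, and $\eta'_j-m_{jj}\eta_j$ belongs to it. So $\eta'_j=m_{jj}\eta_j$, and unit variances give $m_{jj}=1$. Hence $R'=R$. ∎

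The *districts* of a reduced matrix $R$ are the connected components of the graph of its non-zero entries. A node lies outside $\mathcal C$ exactly when its district is a singleton.

Let $F$ be a diagonal matrix of signs. Since $F\mathcal A(G)F=\mathcal A(G)$,

$$F\mathcal M(G,R)F=\mathcal M(G,FRF).\tag{S2}$$

The matrix $FRF$ is again reduced. Lemma 1 therefore gives

$$F\mathcal M(G,R)F=\mathcal M(G,R)\iff FRF=R\iff F\text{ is constant on each district}.\tag{S3}$$

In particular, the districts depend only on the set $\mathcal M(G,R)$.

### S1.2 Passing through a Singular Covariance

Let $F_j$ be the sign matrix that flips coordinate $j$ only.

**Lemma 2.** *Let $R,R'$ be correlation matrices with $\mathcal M(G,R)\subset\mathcal M(G',R')$. Label the nodes in a causal order of $G'$. Let $j\in T\subset fa(j)$ and $m=\max T$.*

*(a) We have $T\subset fa'(m)$.*

*(b) If $T=fa(j)$, then $\mathcal M(G,F_jRF_j)\subset\mathcal M(G',F_mR'F_m)$.*

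*Proof.* Take any $A\in\mathcal A(G)$ whose row $j$ has support exactly $T$. Let $J_\tau$ be the identity matrix with its $j$th diagonal entry replaced by $\tau$. Put

$$H_\tau=A^{-1}J_\tau R^{1/2},\qquad \Sigma_\tau=H_\tau H_\tau^T .$$

For $\tau>0$ we have $\Sigma_\tau\in\mathcal M(G,R)\subset\mathcal M(G',R')$. At $\tau=0$, the left kernel of $H_0$ is spanned by row $j$ of $A$. So a set of rows of $H_0$ is linearly dependent exactly when its index set contains $T$. Let $C'$ be the Cholesky factor of $R'$.

(a) Let $Y$ have covariance $\Sigma_\tau$, with $\tau>0$, and put $A'=C'U(\Sigma_\tau)\in\mathcal A(G')$. The variables $(A'Y)_m$ and $(AY)_j$ have variances $1$ and $\tau^2$. Therefore

$$\operatorname{Var}(Y_m\mid Y_{pa'(m)})\le\frac1{(a'_{mm})^2}=\frac{\operatorname{Var}(Y_m\mid Y_1,\dots,Y_{m-1})}{(c'_{mm})^2}\le\frac{\tau^2}{(c'_{mm}a_{jm})^2}.$$

The right side tends to zero with $\tau$. If $T\not\subset fa'(m)$, the rows of $H_0$ indexed by $fa'(m)$ are independent, and the left side has a positive limit. This is a contradiction.

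(b) Let $\Delta_k(\tau)$ be the $k$th leading principal minor of $\Sigma_\tau$, with $\Delta_0=1$. It is the squared norm of the exterior product of the first $k$ rows of $H_\tau$. This product is affine in $\tau$, because $H_\tau-H_0$ is $\tau$ times a fixed matrix of rank one. It is non-zero for $\tau\ne0$, and it vanishes at $\tau=0$ exactly when $k\ge m$. Consequently:

- for $k<m$, the polynomial $\Delta_k$ is positive on $\mathbb R$, and we set $\delta_k=\sqrt{\Delta_k}$;
- for $k\ge m$, we have $\Delta_k=\kappa_k^2\tau^2$ with $\kappa_k>0$, and we set $\delta_k=\kappa_k\tau$.

Every $\delta_k$ is analytic on $\mathbb R$.

For $\ell\le k$, the entry $u_{k\ell}(\Sigma_\tau)$ is a cofactor of the leading $k\times k$ block divided by $\sqrt{\Delta_{k-1}\Delta_k}$. Define $\hat U(\tau)$ by using the denominators $\delta_{k-1}\delta_k$ instead. For $\tau<0$, this denominator is negative only when $k=m$. Thus

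$$\hat U(\tau)=U(\Sigma_\tau)\quad(\tau>0),\qquad \hat U(\tau)=F_mU(\Sigma_\tau)\quad(\tau<0).$$

Let $\ell<k$ with $\ell\notin pa'(k)$. The function $\tau^2[C'\hat U(\tau)]_{k\ell}$ is analytic on $\mathbb R$, and by (S1) it vanishes for $\tau>0$. It therefore vanishes at $\tau=-1$, which gives

$$[F_mC'F_m\,U(\Sigma_{-1})]_{k\ell}=0.$$

Since $F_mC'F_m$ is the Cholesky factor of $F_mR'F_m$, we obtain

$$\Sigma_{-1}=A^{-1}(F_jRF_j)A^{-T}\in\mathcal M(G',F_mR'F_m).$$

When $T=fa(j)$, the admissible matrices $A$ are dense in $\mathcal A(G)$. The model on the right is closed, so (b) follows. ∎

### S1.3 Proof of Theorem 1

By Lemma 1, we may replace $S,S'$ by their reduced correlation matrices $R,R'$.

**Sufficiency.** Let $G'$ be $\mathcal C$-equivalent to $G$. Non-zero off-diagonal entries of $R$ involve only nodes of $\mathcal C$, and these nodes have the same parents in both graphs. So $R$ is reduced for $G'$. It remains to show that $\mathcal M(G,R)=\mathcal M(G',R)$.

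An edge $i\to j$ is *covered* if $pa(j)=fa(i)$. Chickering (1995, Theorem 2) shows that a DAG can be turned into any Markov equivalent DAG by reversing the differently oriented edges one at a time, each being covered when it is reversed. These edges have no endpoint in $\mathcal C$. It thus suffices to treat one covered edge $i\to j$ with $i,j\notin\mathcal C$.

We use a rotation, as Ghassami et al. (2020) do for independent noises. Let $A\in\mathcal A(G)$. Its rows $i$ and $j$ are supported on $fa(j)$, and its $\{i,j\}$ block is invertible. By the QR decomposition, there is an orthogonal $Q$ acting on these two rows such that $(QA)_{ji}=0$ and both diagonal entries are positive. Then $QA$ is admissible for the reversed graph. Also $QRQ^T=R$, because $i,j\notin\mathcal C$. Hence $A$ and $QA$ give the same covariance. The reverse inclusion follows by symmetry.

**Necessity.** Suppose $\mathcal M(G,R)=\mathcal M(G',R')=\mathcal M$.

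*Step 1: Markov equivalence.* Lemma 2(a) with $|T|=2$, applied in both directions, shows that the skeletons agree. Let $a\to j\leftarrow b$ be a v-structure of $G$, and take $T=\{a,b,j\}$. Then $T\subset fa'(m)$ for some $m\in T$. Since $a$ and $b$ are non-adjacent, $m=j$. So the v-structure occurs in $G'$, and by symmetry the graphs are Markov equivalent.

*Step 2: small districts.* By (S3), $R$ and $R'$ have the same districts. Fix causal orders of both graphs. Let $m(j)$ be the last element of $fa(j)$ in the order of $G'$, and let $m'(j)$ be the last element of $fa'(j)$ in the order of $G$.

Lemma 2(b) and (S2) give $F\mathcal MF\subset\mathcal M$ for $F=F_jF_{m(j)}$. Since $F^2=I$, equality holds. By (S3) and symmetry,

$$\begin{aligned}m(j)\ne j&\implies\{j,m(j)\}\text{ is a union of districts},\\ m'(j)\ne j&\implies\{j,m'(j)\}\text{ is a union of districts}.\end{aligned}\tag{S4}$$

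*Step 3: singleton districts.* Let $j$ be an endpoint of an edge that is oriented differently in the two graphs. It is the head of this edge in one of them, say $G$. Then $m=m(j)\ne j$, with $m\to j$ in $G$ and $j\to m$ in $G'$. By (S4), the district of $j$ is $\{j\}$ or $\{j,m\}$. Suppose it is $\{j,m\}$.

If some $a\in pa'(j)$ were not in $pa(j)$, then $j\to a$ in $G$, and so $m'(j)\ne j$. Then (S4) would force $m'(j)=m$, which is impossible because $m\notin fa'(j)$. Hence $fa'(j)\subset fa(j)$.

Lemma 2(a) gives $fa(j)\subset fa'(m)$. Since $m\notin fa'(j)$, it follows that $fa'(j)\subset pa'(m)$. As $R'$ is reduced for $G'$, we get $r'_{jm}=0$. This contradicts the assumption that $\{j,m\}$ is a district. So $j\notin\mathcal C$, and the graphs are $\mathcal C$-equivalent.

*Step 4: equal correlations.* By the sufficiency part, $R$ is reduced for $G'$ and $\mathcal M(G',R)=\mathcal M=\mathcal M(G',R')$. Lemma 1 gives $R=R'$. ∎

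### S1.4 Proof of Theorem 2

By scale invariance, take $D=I$. Write $\Sigma_B=(I-B)^{-1}S(I-B)^{-T}$. Fix a DAG $G'$, labeled in a causal order, and a node $k$. Define the linear spaces

$$L(B)=\Big\{c\in\mathbb R^k:\sum_{i\le k}c_i\,u_{i\ell}(\Sigma_B)=0\text{ for all }\ell<k,\ \ell\notin pa'(k)\Big\},\qquad L^*=\bigcap_B L(B),$$

where $B$ ranges over all matrices supported on $G$.

If $c\notin L^*$, one of the defining equations is a non-zero analytic function of $B$. So $c\notin L(B)$ for almost all $B$. Draw $B_1,B_2,\dots$ independently with standard Gaussian edge values. As long as $L(B_1)\cap\dots\cap L(B_e)\ne L^*$, the next draw almost surely lowers the dimension of this intersection. The dimension starts at $k\le p$, so almost surely

$$L(B_1)\cap\dots\cap L(B_p)=L^*.$$

This holds simultaneously for the finitely many choices of $G'$ and $k$.

If $(G',S')$ fits, then (S1) places row $k$ of the Cholesky factor of $S'$ in this intersection, and hence in $L^*$. This is true for every $k$, so $\Sigma_B\in\mathcal M(G',S')$ for all $B$. Scale invariance gives $\mathcal M(G,S)\subset\mathcal M(G',S')$. Lemma 2(a) gives the inclusion of skeletons.

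In particular, $|E'|\ge|E|$. If equality holds, the two manifolds have the same dimension. The smaller is then open and closed in the larger, which is connected, so they coincide. Theorem 1 now yields statement 2.

Finally, let $G$ be complete with causal order $1,\dots,p$, and let there be $p-1$ environments. Let $v_e$ be the first column of $U(\Sigma_{B_e})=C^{-1}(I-B_e)$. Its first $p-1$ coordinates are a fixed invertible linear image of $(1,-b_{21},\dots,-b_{p-1,1})^T$. For almost all effects, these $p-1$ truncated vectors are linearly independent. Hence some $c\in\mathbb R^p$ with $c_p=1$ satisfies $c^Tv_e=0$ for all $e$. Let $C'$ be the identity matrix with its last row replaced by $c^T$. By (S1), the graph $G$ with $1\to p$ removed fits with $S'=C'C'^T$. ∎

### S1.5 Proofs of the Corollaries and Proposition 1

*Proof of Corollary 1.* Write $\varepsilon_j=\lambda_jH+e_j$, where $H,e_1,\dots,e_p$ are independent with variances $1,\psi_1,\dots,\psi_p$. Put $P_j=\{\ell:\ell\prec j\}$ and $w(P)=1+\sum_{\ell\in P}\lambda_\ell^2/\psi_\ell$. Gaussian regression gives

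$$\tilde\varepsilon_j=e_j+\frac{\lambda_j}{w(P_j)}\Big(H-\sum_{\ell\in P_j}\frac{\lambda_\ell e_\ell}{\psi_\ell}\Big).$$

For distinct incomparable nodes $j,k$, it follows that

$$\operatorname{Cov}(\tilde\varepsilon_j,\tilde\varepsilon_k)=\frac{\lambda_j\lambda_k\,w(P_j\cap P_k)}{w(P_j)\,w(P_k)}\ne0.$$

For comparable nodes, the covariance is zero by Lemma 1. Comparable nodes are adjacent, so a node outside $\mathcal C$ is adjacent to all the others. If there is at most one such node, every edge has an endpoint in $\mathcal C$, and no edge can be reversed. ∎

*Proof of Corollary 2.* Every $(\mathcal C\cup W)$-equivalent DAG fits with constant scales on $W$. Indeed, reduction multiplies each diagonal entry of $A(z)=(I-B(z))D(z)^{-1}$ by a constant, and the rotations in Section S1.3 do not touch rows in $W$.

Conversely, let $G'$ be a sparsest fit. By Theorems 1 and 2, it is $\mathcal C$-equivalent to $G$ and has the same reduced matrix $R$. Let $k\in W\setminus\mathcal C$. In either reduced representation, noise $k$ is independent of the other noises, and hence of the parents of $k$. So $\operatorname{Var}(Y_k\mid Y_{pa'(k)},z)$ and $\operatorname{Var}(Y_k\mid Y_{pa(k)},z)$ are both constant in $z$. The ratio of the first to the second does not depend on $D$ and is a rational function $h(B)$.

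Suppose $pa(k)\ne pa'(k)$. If some $i\in pa(k)\setminus pa'(k)$, set all effects to zero except $b_{ki}$. Then $h\to\infty$ as $b_{ki}\to\infty$. If some $i\in pa'(k)\setminus pa(k)$, then $k\to i$ in $G$. Keeping only $b_{ik}$ gives $h\to0$ as $b_{ik}\to\infty$. In both cases the positive function $h$ is non-constant. So $h(B(z_1))\ne h(B(z_2))$ for almost all effects, which is a contradiction. ∎

*Proof of Proposition 1.* We follow Doob (1949). The values of $(S,B(z_1),\dots,B(z_p))$ at which statement 1 of Theorem 2 fails form a semialgebraic set of prior probability zero. Remove these parameters.

Two remaining parameters with the same law have the same conditional correlation matrices almost everywhere. By continuity, these agree at $z_1,\dots,z_p$. Each of the two models then contains the other. By Theorem 1, they define the same equivalence class of DAGs.

The finitely many classes therefore correspond to disjoint analytic sets of laws. By Lusin's separation theorem, the class is a Borel function of the law. The law is almost surely a measurable function of the infinite sample, and so is the class. Martingale convergence, applied to the indicator of each class, completes the proof. ∎

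### S1.6 Proof of Theorem 3

Let $\Omega=S^{-1}$. Let $\mathcal W$ be the space of matrices supported on $\mathcal P(G)$, and let $\mathcal K_j$ be the space of matrices supported on column $j$. We first show that two fitting models share an algebraic variety and then recover the graph from it. This strategy is borrowed from rigidity theory (Gortler et al., 2019).

*Step 1: for almost all $\Omega$, no non-zero $N\in\mathcal W+\mathcal K_j$ makes $\Omega N$ skew-symmetric.*

Suppose $N$ is such a matrix, of rank $r$. It is similar to the real skew-symmetric matrix $\Omega^{1/2}N\Omega^{-1/2}$. Thus $2\le r\le p$, the matrix $N$ is diagonalizable, and it has $r/2$ eigenvalues on each open half of the imaginary axis.

Consider all symmetric $\Omega_1$ for which $\Omega_1N$ is skew. In an eigenbasis of $N$, an entry of the form $\Omega_1$ can be non-zero only if the two eigenvalues sum to zero. These forms make up a space of dimension at most $(p-r)(p-r+1)/2+r^2/4$. Its codimension is at least

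$$f(r)=rp-\tfrac34r^2+\tfrac12r .$$

Each row and column of $\mathcal P(G)$ has at most $(p-2)/4$ entries. A matrix of rank $r$ is determined by the $r$ rows and $r$ columns through an invertible $r\times r$ submatrix. Count column $j$ separately, and use either these rows and columns or all the columns. The rank-$r$ matrices in $\mathcal W+\mathcal K_j$ then form a semialgebraic cone of dimension at most

$$g(r)=p+\min(2r,p)\,\frac{p-2}4 .$$

The degree hypothesis implies $p\ge6$. We have

$$g(2)=2p-2=f(2),\qquad g(p/2)=g(p)=\frac{p^2}4+\frac p2=f(p)\le f(p/2).$$

The function $f$ is concave, and $g$ is affine on $[2,p/2]$ and on $[p/2,p]$. So $g\le f$ on $[2,p]$. After normalizing $\|N\|=1$, the offending pairs $(N,\Omega)$ form a set of dimension at most

$$g(r)-1+\frac{p(p+1)}2-f(r)<\frac{p(p+1)}2 .$$

Their projection to $\Omega$ is a null set, which proves Step 1.

Fix $\Omega$ outside this set, and work over $\mathbb C$ from now on. For every $j$, the map

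$$N\longmapsto A^T\Omega N+N^T\Omega A\quad\text{is injective on }\mathcal W+\mathcal K_j\tag{S5}$$

at $A=I$, and hence for all $A$ in a non-empty Zariski open subset of $\mathcal W$. Put $\phi(A)=A^T\Omega A$. The Zariski closure $\mathcal V$ of $\phi(\mathcal W)$ is irreducible, and by (S5) it has dimension $p+|E|$.

*Step 2: containment of varieties.* We count environments against parameters, in the spirit of Sontag (2002). For almost all effects, the $q|E|$ edge values are algebraically independent over the field $\mathbb Q(S)$. Let $(G',S')$ fit. By rescaling its equations, assume that $S'$ is a correlation matrix. Define $\Omega',\mathcal W',\phi',\mathcal V'$ as above.

The field $\mathbb F=\mathbb Q(S,S')$ has transcendence degree at most $p(p-1)/2<q$ over $\mathbb Q(S)$. If the edge values of every single environment were algebraically dependent over $\mathbb F$, then all the edge values together would have transcendence degree at most

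$$q(|E|-1)+p(p-1)/2<q|E|$$

over $\mathbb Q(S)$. So for some $e$, the edge values of $B(z_e)$ are algebraically independent over $\mathbb F$.

The variety $\mathcal V'$ is defined over $\mathbb F$ and is invariant under diagonal congruence. It contains $\Sigma(z_e)^{-1}$, and hence $\phi(I-B(z_e))$. By algebraic independence, it contains $\phi(I-B)$ for every $B$ supported on $G$. Diagonal invariance now gives $\mathcal V\subset\mathcal V'$. Therefore

$$p+|E|\le\dim\mathcal V'\le p+|E'| .$$

*Step 3: the two systems differ by a constant matrix.* Suppose $|E'|=|E|$. Irreducibility gives $\mathcal V=\mathcal V'$. Over a generic point of this variety, both $\phi$ and $\phi'$ are local biholomorphisms onto it. So there is a biholomorphism $A\mapsto A'$ between connected open subsets of $\mathcal W$ and $\mathcal W'$ with $\phi(A)=\phi'(A')$. We may assume that both matrices are invertible and that (S5) holds there.

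Put $M=A'A^{-1}$, so that $M^T\Omega'M=\Omega$. Let $\dot A$ and $\dot A'$ be corresponding tangent vectors, with $\dot A'\in\mathcal K_j$. Then $N=M^{-1}\dot A'$ lies in $\mathcal K_j$, and

$$A^T\Omega N=A'^T\Omega'\dot A'.$$

Differentiating $\phi(A)=\phi'(A')$ shows that $N-\dot A$ is in the kernel of the map (S5). Thus $\dot A'=M\dot A$. Differentiating $A'=MA$ now gives $\dot M=0$. Matrices supported on a single column span $\mathcal W'$, so $M$ is constant. By linearity, $M\mathcal W\subset\mathcal W'$.

*Step 4: recovering the graph.* Since $M$ is invertible, some permutation $\sigma$ has $m_{\sigma(j),j}\ne0$ for all $j$. If $(j,\ell)\in\mathcal P(G)$, apply $M$ to the matrix unit at $(j,\ell)$. This shows that $(\sigma(j),\ell)\in\mathcal P(G')$. The two patterns have the same size, so $G'$ is a cycle reversal of $G$.

For the converse, move row $j$ of $A(z)=(I-B(z))D(z)^{-1}$ to position $\sigma(j)$. The new diagonal entries $a_{j,\sigma(j)}(z)$ are non-zero and have constant signs. So there is a constant signed permutation matrix $Q$ with $QA(z)\in\mathcal A(G')$ for all $z$. The pair $(G',QSQ^T)$ fits. ∎
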